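# Local LMO Should Step Past the Polyak Radius!

Claude

*Autonomous unpublished manuscript*

## Abstract

The local linear minimization oracle, or Local LMO, minimizes a linear function over the part of a convex set that lies in a given ball. Richtárik and Mahran (2026) proved that its step is a projection up to the Polyak radius, and that at this radius it converges as $\mathcal O(K^{-1/(2-\vartheta)})$ on convex objectives with $\vartheta$-Hölder gradient. We find the exact range of radii on which their projection theorem holds, and give a free test that certifies radii far beyond Polyak's. Their rate is tight at the Polyak radius. With radii chosen by the test, the same iteration attains $\mathcal O(K^{-(1+\vartheta)/2})$, however large the gradient is at the solution. With momentum, one gradient and one oracle call per iteration give $\mathcal O(K^{-(1+3\vartheta)/2})$. With several gradients per call, $K$ calls give $\mathcal O(K^{-(1+\vartheta)})$. The last two rates are optimal among deterministic methods. All three methods need only the optimal value and a logarithmic start-up phase. For $\vartheta>0$, the momentum rate is also attained without the optimal value.

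## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal X}f(x),$$
where $\mathcal X$ is accessed through the local linear minimization oracle (Ferris and Zavriev, 1996; Richtárik et al., 2026). Given a center $z\in\mathcal X$, an affine function $m$ and a radius $t>0$, it returns
$$\mathrm{LMO}(z,m,t)\in\operatorname*{argmin}_{u\in\mathcal X\cap\mathcal B(z,t)}m(u).$$
Balls are Euclidean and ties are broken arbitrarily. Writing $m_y(u):=f(y)+\langle\nabla f(y),u-y\rangle$, the Local LMO method is
$$x_{k+1}=\mathrm{LMO}(x_k,m_{x_k},t_k).\tag{1}$$

**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, $f$ is convex and differentiable on $\mathbb R^d$, and the set $\mathcal X_\star$ of minimizers is non-empty. For the rates we also assume, for some $\vartheta\in[0,1]$ and all $u,v\in\mathbb R^d$, that
$$D_f(u,v):=f(u)-m_v(u)\le c\|u-v\|^{1+\vartheta},\qquad c:=\frac{L_\vartheta}{1+\vartheta}.\tag{2}$$

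Let $f_\star$ be the optimal value and $a(x):=f(x)-f_\star$. Richtárik and Mahran (2026), henceforth RM, work in this setting with the *Polyak radius* $t(x):=a(x)/\|\nabla f(x)\|$. Their Theorem 2 shows that for $t_k\le t(x_k)$, step (1) projects $x_k$ onto the intersection of $\mathcal X$ with a half-space containing $\mathcal X_\star$. For $t_k=t(x_k)$, their Theorem 4 bounds the best gap after $K$ steps by
$$\mathcal O\Big(L_\vartheta R^{1+\vartheta}K^{-\frac{1+\vartheta}2}+\big[(L_\vartheta R^2G_\star^{1-\vartheta})^{\frac1{2-\vartheta}}+G_\star R\big]K^{-\frac1{2-\vartheta}}\Big).\tag{3}$$
Here $R$ is the initial distance to $\mathcal X_\star$, and $G_\star$ is the gradient norm on $\mathcal X_\star$. We improve both theorems.

### 1.1 Shallow and deep calls

The Polyak radius is fixed before the call and must be safe for every feasible set. We examine the answer instead. Let $m\le f$ be affine and let $w=\mathrm{LMO}(z,m,t)$. We say that the call is **shallow** if $m(w)>f_\star$, and **deep** otherwise.

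A shallow call is a projection, whatever its radius, and Lemma 9 gives
$$\|w-x_\star\|^2\le\|z-x_\star\|^2-t^2\qquad\forall x_\star\in\mathcal X_\star.\tag{4}$$
A deep call finds a feasible point at which the model is at most $f_\star$. Each call therefore helps either the distance or the value, and one comparison tells us which.

### 1.2 Contributions

- **The exact projection range (Theorem 2).** We give a necessary and sufficient condition on the radius for RM's projection theorem. Conversely, every projection in their family is a Local LMO step.
- **The Polyak radius loses a polynomial factor (Theorem 3).** For $0<\vartheta<1$, the term $(L_\vartheta R^2G_\star^{1-\vartheta}/K)^{1/(2-\vartheta)}$ in (3) is attained up to an absolute constant.
- **Faster universal rates (Theorems 4–7).** The exponents are listed below. None of the new methods uses $\vartheta$, $L_\vartheta$, $R$, a horizon or a target accuracy, and $\mathcal X$ may be unbounded.
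- **Optimality (Theorem 8).** The last two exponents cannot be improved for their respective numbers of gradients.

| Method | Gradients per call | Exponent of $1/K$ after $K$ calls | At $\vartheta=\frac12$ |
|---|---|---|---|
| (1), Polyak radius (RM) | one | $1/(2-\vartheta)$ | $2/3$ |
| (1), new radii | one | $(1+\vartheta)/2$ | $3/4$ |
| Momentum | one | $(1+3\vartheta)/2$ | $5/4$ |
| Sliding | several | $1+\vartheta$ | $3/2$ |

## 2 Related Literature

**Local LMO.** Ferris and Zavriev (1996) adapt the radius by function-decrease tests and relate the oracle to projected-gradient steps. Garber and Hazan (2016) implement a relaxed oracle on polytopes. Richtárik et al. (2026), who now call (1) BroxGD, prove (4) under sufficient conditions on the radius. For $\vartheta=1$, they also obtain $L_1R^2/(2K)$ with the radius $R/\sqrt K$, by applying (4) until the target accuracy is reached. This is the closest precursor of our test and of Theorem 4, but it requires $R$ and $K$ in advance. Kolzenburg and Richtárik (2026) give an adaptive variant for smooth objectives with quadratic growth. These rates are unaccelerated.

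**Universal and level methods.** With projection-type subproblems, the exponent $(1+3\vartheta)/2$ is attained by Nesterov (2015) and Lan (2015). Jiang et al. (2026) also adapt to unknown growth. Closest to Theorem 5 is the accelerated Polyak minorant method of Deng et al. (2024), whose three-sequence structure we use. That method projects onto a prescribed cut. A local oracle call selects its own cut, which may even exclude $\mathcal X_\star$, so their analysis does not transfer. Theorem 6 borrows level infeasibility tests from Kiwiel et al. (1999) and expanding balls from Chen et al. (2019).

**Sliding and smoothing.** Lan and Zhou (2016) and Ouyang and Squires (2021) separate gradient counts from global LMO counts. Thekumparampil et al. (2020) use the Moreau envelope to minimize Lipschitz functions with $\mathcal O(1/\varepsilon)$ projections. Theorem 7 builds on their idea. Our certificate for an inexact envelope follows Devolder et al. (2014), and is used with a global LMO by Zhao (2026).

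**Lower bounds.** The gradient bound in Theorem 8 is classical (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015). The bound on calls adapts the chain technique that Woodworth and Srebro (2016) apply to proximal oracles.

## 3 Theory

The methods start from $x_0\in\mathcal X\setminus\mathcal X_\star$ with a radius $t_0>0$, and stop if they reach $\mathcal X_\star$. Let $x_\star$ be the minimizer nearest to $x_0$, and put
$$R:=\max\{t_0,\|x_0-x_\star\|\},\qquad K_0:=\log_2\frac{2R}{t_0},\qquad\beta:=\frac{1+3\vartheta}2,\qquad\kappa:=\frac{cR^{1+\vartheta}}{\varepsilon}.$$
The default $t_0=t(x_0)$ gives $R=\operatorname{dist}(x_0,\mathcal X_\star)$. If an upper bound on this distance is known, using it as $t_0$ gives $K_0=1$. Constants in $\mathcal O(\cdot)$ are absolute. We sketch the arguments here and give full proofs in the appendix.

### 3.1 Exactly when Local LMO is a projection method

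Fix $x\in\mathcal X\setminus\mathcal X_\star$ and let $\hat g:=\nabla f(x)/\|\nabla f(x)\|$. The cut of depth $s$, and the largest depth that retains all minimizers, are
$$\mathcal H(s):=\{u:\langle\hat g,x-u\rangle\ge s\},\qquad s_\star:=\inf_{u\in\mathcal X_\star}\langle\hat g,x-u\rangle.$$
Convexity gives $s_\star\ge t(x)$. Hence the radii
$$t_P:=\operatorname{dist}\big(x,\mathcal X\cap\mathcal H(t(x))\big),\qquad t_\star:=\operatorname{dist}\big(x,\mathcal X\cap\mathcal H(s_\star)\big)$$
satisfy $t(x)\le t_P\le t_\star$. Section 4 shows that $t_P/t(x)$ can be arbitrarily large.

**Theorem 2.** *Let $t>0$, $w=\mathrm{LMO}(x,m_x,t)$ and $s:=\langle\hat g,x-w\rangle$.*

1. *The statements*
$$0<s\le s_\star,\qquad w=\operatorname{Proj}_{\mathcal X\cap\mathcal H(s)}(x),\qquad\|w-x\|=t$$
*hold together if and only if $t\le t_\star$. In that case (4) holds with $z=x$.*
2. *The map $t\mapsto s$ is a bijection from $(0,t_\star]$ onto $(0,s_\star]$.*
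3. *The call is shallow if and only if $t<t_P$.*

*Proof sketch.* If $t\le t_\star$, any feasible point inside the ball can be improved by moving toward $\mathcal H(s_\star)$. So no feasible point closer to $x$ than $t$ is as good as $w$. ∎

### 3.2 The rate at the Polyak radius is tight

**Theorem 3.** *Fix $\vartheta\in(0,1)$ and $L,R,G>0$. For every sufficiently large $K$, there is an instance in $\mathbb R^3$ with $L_\vartheta=L$, $G_\star=G$ and $\operatorname{dist}(x_0,\mathcal X_\star)\le R$ on which (1) with $t_k=t(x_k)$ satisfies*
$$\min_{k\le K}a(x_k)\ge\frac1{400}\Big(\frac{LR^2G^{1-\vartheta}}K\Big)^{\frac1{2-\vartheta}}.$$

*Proof sketch.* An active constraint keeps the gradient norm near $G$, so the radius is nearly constant. The iterates bounce across a narrow valley and barely advance along it. ∎

### 3.3 A better radius for the same iteration

We keep (1), accept every step, and set
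$$t_{k+1}=\begin{cases}t_k/2&\text{if call $k$ is deep},\\2t_k&\text{if calls $0,\dots,k$ are all shallow},\\t_k&\text{otherwise}.\end{cases}\tag{5}$$

**Theorem 4.** *Under (1) and (5), for every $K>K_0$,*
$$\min_{k\le K}a(x_k)\le c\Big(\frac{12R}{\sqrt{K-K_0}}\Big)^{1+\vartheta}.$$

*Proof sketch.* A deep step of radius $t$ has gap at most $ct^{1+\vartheta}$. Deep steps may move away from $\mathcal X_\star$, but their radii decrease geometrically. By (4), each radius is used $\mathcal O(R^2/t^2)$ times. ∎

With $t_0=t(x_0)$, the inequality $K\le2K_0$ implies $a(x_0)\le2\|\nabla f(x_0)\|R\,2^{-K/2}$. Hence, for all $K\ge1$,
$$\min_{k\le K}a(x_k)\le\max\Big\{c\,(288R^2/K)^{\frac{1+\vartheta}2},\ 2\|\nabla f(x_0)\|R\,2^{-K/2}\Big\}.$$
In contrast to (3), the size of the gradient appears only in an exponentially small term.

### 3.4 The optimal rate with one gradient per call

**Accelerated Local LMO.** Set $\lambda=f_\star$, $z_0=x_0$ and $\alpha_0=1$. At iteration $k$, compute
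$$y_k=(1-\alpha_k)x_k+\alpha_kz_k,\qquad w_k=\mathrm{LMO}(z_k,m_{y_k},t_k),\qquad v_k=(1-\alpha_k)x_k+\alpha_kw_k.$$
Apply the first rule that fits, leaving the other variables unchanged.

- *Shallow step.* If $m_{y_k}(w_k)>\lambda$, set $z_{k+1}=w_k$ and $t_{k+1}=2t_k$.
- *Descent step.* If $f(v_k)-\lambda\le(1-\alpha_k/2)(f(x_k)-\lambda)$, set $x_{k+1}=v_k$ and $\alpha_{k+1}=\min\{1,2\alpha_k\}$.
- *Null step.* Otherwise, halve both $t_k$ and $\alpha_k$.

Every step, including a null step, counts as an iteration. Each costs one call, one gradient and at most two function values, all at feasible points.

**Theorem 5.** *For every $K>K_0$,*
$$f(x_K)-f_\star\le2cR^{1+\vartheta}\Big(\frac{24}{K-K_0}\Big)^{\frac{1+3\vartheta}2}.$$

*Proof sketch.* A null step certifies $a(x_k)<2c\alpha_k^\vartheta t_k^{1+\vartheta}$. Over the null steps, shallow steps pay for the sum of $t_k^2$, and descent steps pay for a weighted sum of $\alpha_k$. The AM–GM inequality combines the two budgets into the exponent $\vartheta+\frac{1+\vartheta}2$. ∎

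Running the method at trial levels $\lambda$ removes the need for $f_\star$.

**Theorem 6.** *There is a method whose only inputs are $x_0$ and $t_0$ that, for every $0<\varepsilon<a(x_0)$, finds $x\in\mathcal X$ with $a(x)\le\varepsilon$ within*
$$\mathcal O\Big(\min\{1/\vartheta,K_0\}\,\kappa^{\frac2{1+3\vartheta}}+K_0+\log\frac{\|\nabla f(x_0)\|R}\varepsilon\Big)$$
*oracle calls and evaluations of $f$ and $\nabla f$.*

### 3.5 The optimal number of calls

For $\vartheta<1$, fewer calls suffice if $f$ may be evaluated outside $\mathcal X$, as Assumption 1 allows.

**Theorem 7.** *There is a method whose only inputs are $x_0$, $t_0$ and $f_\star$ that, for every $\varepsilon>0$, finds $x\in\mathcal X$ with $a(x)\le\varepsilon$ within*
$$K_0+1+\mathcal O\big(\kappa^{\frac1{1+\vartheta}}\big)\ \text{oracle calls}\qquad\text{and}\qquad\mathcal O\big(1+\chi\,\kappa^{\frac2{1+3\vartheta}}\big)\ \text{evaluations of $f$ and $\nabla f$},$$
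*where $\chi:=\min\{1/(1-\vartheta),\log(2+\kappa)\}$.*

*Proof sketch.* We apply the shallow/deep test to affine minorants of a Moreau envelope, which can be computed without accessing $\mathcal X$. Tilting the envelope by the current gradient removes $G_\star$. A failed descent test certifies that the smoothing length can safely be halved. ∎

**Theorem 8.** *Let $\vartheta\in[0,1]$, $L,R>0$ and $K\ge1$. In each case below, every deterministic method has an instance of dimension $\mathcal O(K)$, with $L_\vartheta=L$, $f_\star=0$ and $\operatorname{dist}(x_0,\mathcal X_\star)\le R$, on which its output $\hat x$ satisfies the stated bound.*

1. *If the method knows $f$ and accesses $\mathcal X$ through $K$ local oracle calls, even with infeasible centers, then $\hat x\notin\mathcal X$ or $f(\hat x)\ge\frac L8\big(\frac R{K+2}\big)^{1+\vartheta}$.*
2. *If the method knows $\mathcal X$ and evaluates $f$ and $\nabla f$ at $K$ points, then $f(\hat x)\ge\frac L{16}R^{1+\vartheta}(K+1)^{-\beta}$.*

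Thus, after the start-up phase, the optimal orders of calls and gradients are attained simultaneously: by Theorem 7 for each fixed $\vartheta<1$, and by Theorem 5 for $\vartheta=1$.

## 4 An Example

RM illustrate their theory with $f(u,y)=\frac L{1+\vartheta}|u|^{1+\vartheta}+Gy$ on $\{y\ge0\}$, started at $(R,0)$. Let $\vartheta,G>0$. At $x=(u,0)$ with $u>0$,
$$t(x)=\frac u{1+\vartheta}\cdot\frac{Lu^\vartheta}{\sqrt{L^2u^{2\vartheta}+G^2}},\qquad t_P=\frac u{1+\vartheta},\qquad t_\star=u.$$
As $G$ grows, the Polyak radius tends to zero, while the range of valid radii stays fixed.

At the Polyak radius, halving $u$ takes at least $GR/(2a(x_0))$ steps. Under (5), $G$ affects the iterates only through $t_0$, because the oracle returns $(u-t\operatorname{sign}u,0)$ for every $G$. The plateau that RM observe, whose length is linear in $G$, becomes a start-up phase of length logarithmic in $G$.

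## 5 Conclusion

Local LMO remains a projection method well past the Polyak radius, and the oracle's own answer certifies such radii. Using this certificate closes the gap between RM's two exponents and leads to the optimal deterministic rates for the oracle.

Our bounds count exact oracle calls and do not address their implementation cost. We have not removed the factor $K_0$ from Theorem 6 at $\vartheta=0$, the logarithm from the gradient count of Theorem 7 at $\vartheta=1$, or the need for $f_\star$ in Theorem 7.

# Appendix

## A Proof of Theorem 2: the projection range

**Lemma 9.** *Let $z\in\mathcal X$, let $m$ be affine, and suppose $\mathcal C:=\{u\in\mathcal X:m(u)\le\lambda\}$ is non-empty. Let $w=\mathrm{LMO}(z,m,t)$.*

1. *We have $m(w)>\lambda$ if and only if $t<\operatorname{dist}(z,\mathcal C)$.*
2. *If $t\le\operatorname{dist}(z,\mathcal C)$, then $m(w)\ge\lambda$, $\|w-z\|=t$, and $w$ is the projection of $z$ onto $\{u\in\mathcal X:m(u)\le m(w)\}$. Moreover, $\|w-u\|^2\le\|z-u\|^2-t^2$ for all $u\in\mathcal C$.*

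*Proof.* Both conditions in part 1 say that $\mathcal B(z,t)$ misses the closed set $\mathcal C$.

For part 2, take $v\in\mathcal X$ with $\|v-z\|<t$. Then $v\notin\mathcal C$, so $m(v)>\lambda$. A small move from $v$ toward a point of $\mathcal C$ stays in $\mathcal X\cap\mathcal B(z,t)$ and strictly lowers $m$. Hence $m(v)>m(w)$.

It follows that $\|w-z\|=t$ and that $w$ is a nearest point to $z$ in $\{u\in\mathcal X:m(u)\le m(w)\}$. Since $m>\lambda$ on the segment $[z,w)$, we have $m(w)\ge\lambda$, so this set contains $\mathcal C$. The projection inequality $\langle z-w,u-w\rangle\le0$ gives the last claim. ∎

Taking $\lambda=f_\star$ and $m\le f$ proves (4).

*Proof of Theorem 2.* Let $m(u)=\langle\hat g,u-x\rangle$, which has the same oracle answers as $m_x$.

1. If $t\le t_\star$, Lemma 9 with $\lambda=-s_\star$ gives $s\le s_\star$, the projection identity, the step length and (4). Since $w\ne x$, we have $x\notin\mathcal H(s)$, so $s>0$. Conversely, the three statements imply $t=\operatorname{dist}(x,\mathcal X\cap\mathcal H(s))\le t_\star$.
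2. The identity $t=\operatorname{dist}(x,\mathcal X\cap\mathcal H(s))$ gives injectivity. Given $s'\in(0,s_\star]$, take $t=\operatorname{dist}(x,\mathcal X\cap\mathcal H(s'))\in(0,t_\star]$. The two parts of Lemma 9 with $\lambda=-s'$ give $s\ge s'$ and $s\le s'$.
3. Apply part 1 of Lemma 9, noting that $\mathcal H(t(x))=\{m_x\le f_\star\}$. ∎

## B Proof of Theorem 3: tightness at the Polyak radius

**The instance.** Put $U=R/2$, define $h$ by $h^{2-\vartheta}=LR^2/(340GK)$, and let $\sigma=Gh/U$. Take
$$f(u,v,y)=\sigma u+\frac{L|v|^{1+\vartheta}}{2(1+\vartheta)}+\sqrt{G^2-\sigma^2}\,y,\qquad\mathcal X=\{u\ge0,\ y\ge0\},\qquad x_0=(U,h/2,0).$$
For large $K$ we have $\sigma<G$ and $\|x_0\|\le R$. The unique minimizer is $0$, and $G_\star=G$. The map $v\mapsto|v|^\vartheta\operatorname{sign}v$ is $\vartheta$-Hölder with constant at most $2$, so (2) holds with $L_\vartheta=L$.

**One step.** Write $\omega=|v|$ and $P=L\omega^\vartheta/2$, and let $\Omega=[0.9U,U]\times[h/4,h]$. At $(u,v,0)$ with $(u,\omega)\in\Omega$, the gap and Polyak radius are
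$$a=\sigma u+\frac{P\omega}{1+\vartheta},\qquad t=\frac a{\sqrt{G^2+P^2}}.$$
For small $h$ we have $t<u$. The oracle therefore stays on $y=0$ and moves a distance $t$ against $(\sigma,P\operatorname{sign}v)$. This gives
$$u^+=u-\frac{\sigma S}P,\qquad\omega^+=|S-\omega|,\qquad S(u,\omega):=\frac{aP}{\sqrt{(G^2+P^2)(\sigma^2+P^2)}}.$$

As $h\to0$, both $P$ and $\sigma/P$ tend to zero uniformly on $\Omega$, because $0<\vartheta<1$. Hence $S=(1+o(1))hu/U$. Also $0\le\partial_uS\le\sigma/G=h/U$, and
$$\frac\omega S\,\partial_\omega S=\frac{P\omega}a-\frac{\vartheta P^2}{G^2+P^2}+\frac{\vartheta\sigma^2}{\sigma^2+P^2}.$$
All three terms tend to zero. The first has order $P$ and dominates the second, which has order $P^2$. For large $K$ we therefore have, on $\Omega$,
$$0.89h\le S\le1.01h,\qquad0\le\partial_\omega S\le1,\qquad|S(U,h/2)-h|\le0.01h.$$

**Induction.** Let $S_k=S(u_k,\omega_k)$ and $e_k=S_k-2\omega_k$. We claim that for $k\le K$,
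$$(u_k,\omega_k)\in\Omega,\qquad U-u_k\le\frac{kU}{10K},\qquad|e_k|\le0.01h+\frac hU(U-u_k).$$
This holds at $k=0$. If it holds at $k<K$, then $|e_k|\le0.11h$, and so
$$\omega_{k+1}=\frac{S_k+e_k}2\in[0.39h,0.56h],\qquad0\le u_k-u_{k+1}\le\frac{17Gh^{2-\vartheta}}{LR}=\frac U{10K}.$$
Next, $\omega_{k+1}-\omega_k=e_k$ and $e_{k+1}=S_{k+1}-S_k-e_k$. By the mean value theorem on $\Omega$,
$$e_{k+1}=(\partial_\omega S-1)e_k+\partial_uS\cdot(u_{k+1}-u_k).$$
Thus $|e_{k+1}|\le|e_k|+\frac hU(u_k-u_{k+1})$, which completes the induction.

Finally, $a(x_k)\ge0.9\sigma U=0.9Gh$. Substituting $h$ and using $0.9/340>1/400$ proves the theorem. ∎

## C Proof of Theorem 4: the new radius rule

Let $k_0$ be the first deep call. By (4), every earlier radius is at most $R$. Hence $T:=t_{k_0}=2^{k_0}t_0\le2R$ and $k_0\le K_0$.

The successive deep calls have radii $T,T/2,T/4,\dots$, and shallow calls do not increase the distance to $x_\star$. Therefore $\|x_k-x_\star\|\le R+2T\le5R$ for all $k$.

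After step $k_0$, the steps using a given radius $t\le R$ are consecutive, and only the last can be deep. By (4), there are at most $25R^2/t^2+1\le26R^2/t^2$ of them.

Let $\tau\le2R$ be the radius of the last deep call before iteration $K$. Steps $k_0+1,\dots,K-1$ use radii in $\{T/2,\dots,\tau/2\}$, so
$$K-k_0\le1+\frac43\cdot\frac{26R^2}{(\tau/2)^2}\le\frac{144R^2}{\tau^2}.$$
By (2), the point returned by that deep call has gap at most $c\tau^{1+\vartheta}$. ∎

## D Proof of Theorem 5: acceleration

We allow a general level, for use in Appendix E.

**Proposition 10.** *Run Accelerated Local LMO from any $x_0,z_0\in\mathcal X$ with any level $\lambda$, and put $a_k=f(x_k)-\lambda$. Suppose that $a_K>0$, that $t_0\le r$, and that $\sum t_k^2\le r^2$, where the sum is over the shallow steps $k<K$. Then*
$$K\le\log_2(2r/t_0)+24Y,\qquad Y:=(2cr^{1+\vartheta}/a_K)^{1/\beta}.$$

*Proof.* The gaps $a_0,\dots,a_K$ are positive and non-increasing, and $t_k\le2r$ for $k\le K$. Let $\mathcal N$ be the set of null steps before $K$, and let $n=|\mathcal N|$.

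**Step 1: What a null step certifies.** If step $k$ is not shallow, then (2), $m_{y_k}\le f$ and $\|v_k-y_k\|\le\alpha_kt_k$ give
$$f(v_k)-\lambda\le(1-\alpha_k)a_k+c(\alpha_kt_k)^{1+\vartheta}.\tag{6}$$
A null step therefore has $a_k<2c\alpha_k^\vartheta t_k^{1+\vartheta}$. With $b_k:=\alpha_ka_K/a_k$, we obtain
$$a_K\le a_k(a_K/a_k)^\vartheta<2c\,b_k^\vartheta t_k^{1+\vartheta}\qquad(k\in\mathcal N).\tag{7}$$

**Step 2: The radius budget.** The quantity $t_k^2$ rises by $3t_k^2$ at a shallow step and falls by $\frac34t_k^2$ at a null step. Telescoping gives
$$\sum_{k\in\mathcal N}t_k^2\le\tfrac43(t_0^2+3r^2)\le6r^2.$$

**Step 3: The weight budget.** Put $\Phi_k=1/a_k$. At a descent step, $\alpha_k\Phi_k\le2(\Phi_{k+1}-\Phi_k)$, so
$$\alpha_{k+1}\Phi_{k+1}-\alpha_k\Phi_k\le(\Phi_{k+1}-\Phi_k)+\alpha_k\Phi_k\le3(\Phi_{k+1}-\Phi_k).$$
The product $\alpha_k\Phi_k$ halves at a null step and is unchanged at a shallow step. Telescoping gives $\frac12\sum_{\mathcal N}\alpha_k\Phi_k\le3\Phi_K$, that is, $\sum_{\mathcal N}b_k\le6$.

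If $n\ge1$, take the geometric mean of (7) over $\mathcal N$ and apply AM–GM to each factor:
$$a_K\le2c\,(6/n)^\vartheta(6r^2/n)^{\frac{1+\vartheta}2}=2cr^{1+\vartheta}(6/n)^\beta.$$
Thus $n\le6Y$.

**Step 4: The other steps.** The number of shallow steps is $n+\log_2(t_K/t_0)\le n+\log_2(2r/t_0)$. A descent step with $\alpha_k<1$ doubles $\alpha_k$, so there are at most $n$ of those.

Suppose there are $n_1\ge1$ descent steps with $\alpha_k=1$. By (6), the first leaves a gap of at most $c(2r)^{1+\vartheta}$, and each later one halves the gap. Hence
$$a_K\le2cr^{1+\vartheta}\,2^{1+\vartheta-n_1}\le2cr^{1+\vartheta}(6/n_1)^\beta.$$
In the last inequality, the logarithms of both sides are affine in $\vartheta$. At $\vartheta=0$ and $\vartheta=1$ it reduces to $n_14^{1-n_1}\le6$ and $n_1^2\le9\cdot2^{n_1}$, which both hold. So $n_1\le6Y$, and
$$K\le\log_2(2r/t_0)+3n+n_1\le\log_2(2r/t_0)+24Y.\qquad∎$$

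For $\lambda=f_\star$ and $z_0=x_0$, inequality (4) shows that the hypotheses hold with $r=R$. Rearranging proves Theorem 5. ∎

## E Proof of Theorem 6: an unknown optimal value

Let $\phi(r):=\min\{f(u):u\in\mathcal X\cap\mathcal B(x_0,r)\}$.

### E.1 A certified gap on one ball

The procedure $\mathrm{Gap}(r,\sigma)$ returns $x\in\mathcal X\cap\mathcal B(x_0,4r)$ and $b\le\phi(r)$ with $f(x)-b\le\sigma r$.

Start with $x=\mathrm{LMO}(x_0,m_{x_0},r)$ and $b=m_{x_0}(x)$. Then $\Delta:=f(x)-b\le cr^{1+\vartheta}$. While $\Delta>\sigma r$, run Accelerated Local LMO from $x$ with initial center $x_0$, initial radius $r$ and level $\lambda=b+\Delta/2$. Stop the run at the first $K$ at which one of the following holds:

1. $f(x_K)\le\lambda+\Delta/4$;
2. the squared radii of the shallow steps sum to more than $r^2$, or $\|z_K-x_0\|>2r$.

Replace $x$ by $x_K$. In case 2, also replace $b$ by $\lambda$. This is valid: if some $u\in\mathcal X\cap\mathcal B(x_0,r)$ had $f(u)\le\lambda$, then Lemma 9 applied to $u$ would exclude case 2.

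Before the run stops, its centers lie in $\mathcal B(x_0,2r)$ and its radii are at most $2r$. So $x$ remains in $\mathcal B(x_0,4r)$.

Proposition 10 at index $K-1$ gives $K\le2+24(8cr^{1+\vartheta}/\Delta)^{1/\beta}$. Each run multiplies $\Delta$ by at most $3/4$, and $\Delta\le cr^{1+\vartheta}$ throughout. Summing the geometric series, the procedure costs $\mathcal O(1+(cr^\vartheta/\sigma)^{1/\beta})$.

### E.2 The outer loop

Start with $r=t_0$ and $\sigma=\|\nabla f(x_0)\|$. In each round, compute $(x,b)=\mathrm{Gap}(r,\sigma)$ and $(x',b')=\mathrm{Gap}(8r,\sigma/8)$. If $f(x')<b$, double $r$. Otherwise halve $\sigma$. Keep the best point seen.

A doubling implies $f_\star<\phi(r)$, hence $r<R$. So $r\le2R$ always. In a halving round,
$$\phi(8r)\ge b'\ge f(x')-\sigma r\ge b-\sigma r\ge f(x)-2\sigma r.$$
With $\eta=\min\{1,4r/R\}$, the point $(1-\eta)x+\eta x_\star$ lies in $\mathcal X\cap\mathcal B(x_0,8r)$ and has value at most $f(x)-\eta a(x)$. Thus $a(x)\le2\sigma r/\eta\le4\sigma R$.

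Initially $\sigma R\ge a(x_0)>\varepsilon$. So every round up to the first $\varepsilon$-solution has $\sigma>\varepsilon/(8R)$. There are $\mathcal O(K_0+\log(\|\nabla f(x_0)\|R/\varepsilon))$ such rounds, and in each of them $cr^\vartheta/\sigma\le16\kappa$.

The quantity $(cr^\vartheta/\sigma)^{1/\beta}$ grows by a factor of at least $2^{\vartheta/2}$ per round, so its sum is $\mathcal O(\kappa^{1/\beta}/\vartheta)$. It also grows by at least $\sqrt2$ per round while $r$ is fixed, and $r$ takes at most $K_0+1$ values. So the sum is also $\mathcal O(K_0\kappa^{1/\beta})$. ∎

## F Proof of Theorem 7: sliding

**Proof outline.** We define a surrogate and compute its minorants without the oracle (F.1). We then state the method (F.2), show what a failed round certifies (F.3), and count both costs (F.4).

### F.1 The surrogate

Fix $x\in\mathcal X$, $\alpha\in(0,1]$ and $M>0$. Put $\bar g=\nabla f(x)$ and
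$$\psi(v):=\frac{f((1-\alpha)x+\alpha v)-(1-\alpha)f(x)}\alpha.$$
The function $\psi$ is convex, satisfies $\psi\le f$ and $\nabla\psi(x)=\bar g$, and obeys (2) with constant $c':=c\alpha^\vartheta$. Define
$$\Psi_y(u):=\langle\bar g,y-u\rangle+\tfrac M2\|y-u\|^2,\qquad h(y):=\min_u\,(\psi+\Psi_y)(u).$$

For an affine $l\le\psi$, the function $l+\Psi_y$ is minimized at $u_l(y):=y-(\nabla l-\bar g)/M$. Its minimum value is
$$\hat l(y):=l(y)-\frac{\|\nabla l-\bar g\|^2}{2M}.$$
So $\hat l$ is affine, and $\hat l\le h\le\psi\le f$. For any point $p$, define the gap
$$E(y;p,l):=(\psi+\Psi_y)(p)-\hat l(y)=\psi(p)-l(p)+\tfrac M2\|p-u_l(y)\|^2.$$
Since $u_l(v)-u_l(y)=v-y$, the bound $E(y;p,l)\le\xi$ implies
$$h(v)\le\hat l(v)+2\xi+M\|v-y\|^2\qquad\forall v.\tag{8}$$

**Lemma 11.** *Given $y$ and $\xi>0$, a pair with $E(y;p,l)\le\xi$ can be found, without knowing $c$ or $\vartheta$, in*
$$\mathcal O\big(I+\min\{I,1/(1-\vartheta)\}\,\Gamma(\xi)\big)$$
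*evaluations of $f$ and $\nabla f$, where*
$$I:=\log_2\Big(2+\frac{M\|y-x\|^2}\xi\Big),\qquad\Gamma(E):=\Big(4c'E^{-\frac{1-\vartheta}2}M^{-\frac{1+\vartheta}2}\Big)^{1/\beta}.$$

*Proof.* Let $l_q$ denote the tangent of $\psi$ at $q$. Start with $p=x$, $l=l_x$ and $\gamma=1/2$, so that $E=\frac M2\|y-x\|^2$. While $E>\xi$, put $u=u_l(y)$ and try
$$q=(1-\gamma)p+\gamma u,\quad l^+=(1-\gamma)l+\gamma l_q,\quad u^+=u_{l^+}(y),\quad p^+=(1-\gamma)p+\gamma u^+.$$
Accept $(p^+,l^+)$ if its gap satisfies $E^+\le(1-\gamma/2)E$. Otherwise halve $\gamma$.

Let $\rho=\|u^+-u\|$, so that $\|p^+-q\|=\gamma\rho$. Then
$$(\psi+\Psi_y)(p^+)\le(1-\gamma)(\psi+\Psi_y)(p)+\gamma(l_q+\Psi_y)(u^+)+c'(\gamma\rho)^{1+\vartheta},$$
$$\widehat{l^+}(y)=(1-\gamma)\big(\hat l(y)+\tfrac M2\rho^2\big)+\gamma(l_q+\Psi_y)(u^+).$$
Subtracting gives $E^+\le(1-\gamma)E+c'(\gamma\rho)^{1+\vartheta}-M\rho^2/4$. A rejection therefore implies
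$$c'(\gamma\rho)^{1+\vartheta}>\tfrac14(\gamma E+M\rho^2)\ge\tfrac14(\gamma E)^{\frac{1-\vartheta}2}(M\rho^2)^{\frac{1+\vartheta}2},$$
which gives $1/\gamma<\Gamma(E)$.

As $E$ decreases, $\Gamma(E)$ does not decrease. Hence $1/\gamma\le2+2\Gamma(E)$ at every trial. There are thus $\mathcal O(1+\Gamma(\xi))$ rejections in total, and $\mathcal O(1+\Gamma(2^i\xi))$ acceptances with $E\in(2^i\xi,2^{i+1}\xi]$. Summing over $0\le i<I$, with $\Gamma(2^i\xi)\le2^{-i(1-\vartheta)/4}\Gamma(\xi)$, proves the bound. ∎

### F.2 The method

Call $\mathrm{LMO}(x_0,m_{x_0},t)$ for $t=t_0,2t_0,\dots$ until a call is deep. Let $T$ be its radius and $x$ its answer. By (4), $T\le2R$, so this takes at most $K_0+1$ calls and one gradient. By (2), $a(x)\le cT^{1+\vartheta}$. Set $z=x_0$, $r=\delta=T$ and $\alpha=1$.

Each round uses the surrogate of F.1, with
$$\Delta=a(x),\qquad M=\frac\Delta{\delta^2},\qquad N=\Big\lceil\frac{r\sqrt\alpha}\delta\Big\rceil,\qquad\xi=\frac\Delta{64N},\qquad\tau=\frac{\delta\sqrt N}8.$$
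Start with $v=x$. Repeat the following until the round contains $64N$ shallow calls or $3N$ deep calls.

1. Set $y=(1-\frac1N)v+\frac1Nz$, and obtain $\hat l$ from Lemma 11.
2. Compute $w=\mathrm{LMO}(z,\hat l,\tau)$.
3. If the call is shallow, set $z\leftarrow w$. Otherwise set $v\leftarrow(1-\frac1N)v+\frac1Nw$.

Let $x^+=(1-\alpha)x+\alpha v$, and apply the first rule that fits. The center $z$ carries over to the next round.

- **(S)** If there were $64N$ shallow calls, set $r\leftarrow r\sqrt{1+\alpha}$ and then $\alpha\leftarrow\min\{1,4\alpha\}$.
- **(D)** If $a(x^+)\le(1-3\alpha/4)\Delta$, set $x\leftarrow x^+$. Halve $\delta$ if $\alpha=1$, and otherwise quadruple $\alpha$.
- **(F)** Otherwise, set $\alpha\leftarrow\alpha/4$ and $\delta\leftarrow\delta/2$.

Note that $\alpha$ is always a power of $1/4$.

### F.3 What a failed round certifies

**Lemma 12.** *In a round of type (F), $\Delta<c(8\delta)^{1+\vartheta}$.*

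*Proof.* After a deep call, the new point $v^+$ satisfies $M\|v^+-y\|^2\le M\tau^2/N^2=\xi$. By (8),
$$h(v^+)\le\hat l(v^+)+3\xi\le\big(1-\tfrac1N\big)h(v)+\tfrac1Nf_\star+3\xi.$$
Initially $h(v)\le f(x)$. After $3N$ deep calls, therefore,
$$h(v)-f_\star\le(e^{-3}+3/64)\Delta<\Delta/8.\tag{9}$$

We also need a gradient bound, which is a form of the conjugate Hölder inequality used by RM. For $u\in\mathcal X$ and $\rho>0$,
$$\rho\|\nabla f(u)-\nabla f(x_\star)\|\le a(u)+c\rho^{1+\vartheta}.\tag{10}$$
To see this, let $\theta$ be a unit vector along $\nabla f(u)-\nabla f(x_\star)$. Then
$$0\le D_f(u-\rho\theta,x_\star)=D_f(u,x_\star)-\rho\|\nabla f(u)-\nabla f(x_\star)\|+D_f(u-\rho\theta,u),$$
and $D_f(u,x_\star)\le a(u)$ by optimality of $x_\star$.

Put $A=\psi(v)-f_\star$, so that $a(x^+)=(1-\alpha)\Delta+\alpha A$. Since (D) failed, $A>\Delta/4$. Thus $a(x)$ and $a(x^+)$ are both at most $4A$.

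Suppose that $c(8\delta)^{1+\vartheta}\le\Delta$, and take $\rho=8\delta\sqrt{4A/\Delta}$. Then $c\rho^{1+\vartheta}\le4A$. Applying (10) at $x$ and at $x^+$ gives
$$\|\nabla\psi(v)-\bar g\|^2=\|\nabla f(x^+)-\nabla f(x)\|^2\le(16A/\rho)^2=AM.$$
Taking $l$ to be the tangent of $\psi$ at $v$ now yields
$$h(v)-f_\star\ge\hat l(v)-f_\star\ge A/2>\Delta/8,$$
which contradicts (9). ∎

The length $\delta$ is halved only after (F), or after the gap has fallen by a factor of four. By induction, every round starts with
$$\Delta\le c(16\delta)^{1+\vartheta}.\tag{11}$$

### F.4 Counting

Suppose that rounds $0,\dots,J$ all start with $\Delta_j>\varepsilon$. Since $\Delta_0\le c(2R)^{1+\vartheta}$, we have $\kappa>1/4$.

**Oracle calls.** By (4), $\|z-x_\star\|$ never increases, and a round of type (S) lowers its square by at least $64N\tau^2\ge\alpha r^2$. The latter is exactly the increase in $r^2$. Hence $r^2\le T^2+R^2\le9R^2$.

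Put $Q_j=r_j/\delta_j$ and $n_j=Q_j\sqrt{\alpha_j}$. Both sequences are non-decreasing, and $1\le n_j\le Q_j$. Rounds (S) and (D) multiply $n_j$ by at least $\sqrt2$, while (F) doubles $Q_j$. Telescoping and (11) give
$$\sum_{j\le J}n_j\le2.5\,n_J+Q_J+n_J\le4.5\,Q_J\le216\,\kappa^{\frac1{1+\vartheta}}.\tag{12}$$
Round $j$ makes at most $67N_j\le134n_j$ calls. This bounds $J$ and proves the claim on calls.

**Evaluations in one round.** We have $N\delta\le2r\sqrt\alpha$, and so $\tau\le N\delta/8\le R$. By convexity, all points $x,v,y$ stay in $\mathcal B(x_\star,3R)$. Thus
$$M\|y-x\|^2/\xi=\mathcal O(NR^2/\delta^2).$$
By (11) and (12), Lemma 11 applies with $I=\mathcal O(\Lambda)$, where $\Lambda:=\log(2+\kappa)$.

Put $W=(cr^{1+\vartheta}/\Delta)^{1/\beta}$. Using $\beta+\frac{1-\vartheta}2=1+\vartheta$, we get
$$(N\Gamma(\xi))^\beta\le\frac{32c\alpha^\vartheta(N\delta)^{1+\vartheta}}\Delta\le128(\alpha W)^\beta.$$
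So round $j$ uses $\mathcal O(\Lambda n_j+\chi\alpha_jW_j)$ evaluations.

**Summing over rounds.** Round (S) multiplies $W$ by at least $(1+\alpha)^{1/2}$, and (D) by at least $(1-3\alpha/4)^{-1/2}$. In both cases $\alpha_jW_j\le3(W_{j+1}-W_j)$, and so
$$\alpha_{j+1}W_{j+1}-\alpha_jW_j\le(W_{j+1}-W_j)+3\alpha_jW_j\le10(W_{j+1}-W_j).$$
Round (F) leaves $W$ unchanged and lowers $\alpha W$ by $\frac34\alpha_jW_j$. Telescoping over $j<J$ bounds the sum of $\alpha_jW_j$ by $3W_J$ for types (S) and (D), and by $\frac{40}3W_J$ for type (F). Therefore
$$\sum_{j\le J}\alpha_jW_j\le18W_J\le18(9\kappa)^{1/\beta}.$$

The total is $\mathcal O(\Lambda\kappa^{1/(1+\vartheta)}+\chi\kappa^{1/\beta})$. Let $\nu=\frac1\beta-\frac1{1+\vartheta}$, which lies in $[\frac{1-\vartheta}8,1]$. We have $\kappa^\nu\ge1/4$, and also $\Lambda\le(9\kappa)^\nu/\nu$ when $\nu>0$. Hence $\Lambda=\mathcal O(\chi\kappa^\nu)$, and the first term is absorbed by the second. ∎

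## G Proof of Theorem 8: lower bounds

Let $\varphi\ge0$ be convex and $1$-Lipschitz, and let $\rho>0$. Define the scaled Moreau envelope
$$f(x)=\mu\min_y\big\{\rho\varphi(y)+\tfrac12\|x-y\|^2\big\},\qquad\mu=L(2\rho)^{\vartheta-1}.$$
The minimizing $y$ lies in $\mathcal B(x,\rho)$, and $\nabla f(x)=\mu(x-y)$ is $\mu$-Lipschitz. Hence
$$\|\nabla f(u)-\nabla f(v)\|\le\mu\min\{\|u-v\|,2\rho\}\le L\|u-v\|^\vartheta,$$
which gives (2). Moreover, $f\ge0$, $f$ vanishes wherever $\varphi$ does, and
$$f\ge\mu\rho(\varphi-\rho/2),\qquad\mu\rho^2=\tfrac L4(2\rho)^{1+\vartheta}.\tag{13}$$

### G.1 Oracle calls

Let $n=K+2$ and work in $\mathbb R^{3K+3}\times\mathbb R^{3K+3}$. Let $\varphi$ be the norm of the second component, and set $\rho=R/(2n)$ and $\sigma=R/(2\sqrt n)$.

We will choose orthonormal vectors $u_0,\dots,u_{n-1}$ in the first factor and $v_0,\dots,v_{n-1}$ in the second. With $u_n=v_n=0$, define
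$$b_i=(u_i+v_i)+(u_{i-1}-v_{i-1}),\qquad x_0=\sigma v_0,\qquad\mathcal X=x_0+\operatorname{span}\{b_1,\dots,b_n\}.$$
The $b_i$ are orthogonal. The point $x_0+\sigma\sum_ib_i$ has second component zero and lies within $2\sigma\sqrt n=R$ of $x_0$. So $f_\star=0$ and the distance condition holds.

Consider a query with center $z$, slope $g$ and radius $t$. The set $\mathcal X\cap\mathcal B(z,t)$ is either empty or a ball in $\mathcal X$ centered at $\operatorname{Proj}_{\mathcal X}(z)$. If ties are resolved by returning this center, the answer is determined by the query and by the projections of $z-x_0$ and $g$ onto $\operatorname{span}\{b_i\}$.

Fix $u_0$ and $v_0$ in advance. Upon query $k$, choose $u_k,v_k$ orthogonal to the previously chosen vectors and to the centers and slopes of queries $1,\dots,k$. After the output $\hat x$, choose $u_{K+1},v_{K+1}$ in the same way, and also orthogonal to $\hat x$. The dimension permits these choices.

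Every $b_i$ with $i>k$ is then orthogonal to the vectors $z-x_0$ and $g$ of query $k$. The answer to that query depends only on $b_1,\dots,b_k$, so all answers are consistent with the final set $\mathcal X$.

If $\hat x\in\mathcal X$, then $\hat x-x_0\perp b_n$. The second component of $\hat x$ therefore has the form $\sigma v_0+\sum_{i<n}\lambda_i(v_i-v_{i-1})$. Its $n$ coordinates along $v_0,\dots,v_{n-1}$ sum to $\sigma$, so $\varphi(\hat x)\ge\sigma/\sqrt n=\rho$. By (13), $f(\hat x)\ge\frac L8(R/n)^{1+\vartheta}$.

### G.2 Gradients

We include this classical argument to show that knowing $f_\star$ does not help. Let $n=K+1$, $\mathcal X=\mathbb R^{2n}$, $x_0=0$ and $\rho=R/(4n^{3/2})$.

Denote the queries by $x_1,\dots,x_K$ and the output by $x_n$. Choose each unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to $x_1,\dots,x_k$. Set
$$\varphi(x)=\max\Big\{0,\ \max_{1\le i\le n}\big[\langle u_i,x\rangle+2\rho(2n-i)\big]\Big\}.$$

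On $\mathcal B(x_k,\rho)$, the $k$-th affine term is at least as large as every later one. So $f(x_k)$ and $\nabla f(x_k)$ depend only on $u_1,\dots,u_k$, and the construction is consistent.

The function $\varphi$ vanishes at $-\sum_i2\rho(2n-i)u_i$, which has norm at most $R$. On the other hand, $\varphi(x_n)\ge2\rho n$. By (13),
$$f(x_n)\ge\mu\rho^2n\ge\frac L{16}R^{1+\vartheta}n^{-\beta}.\qquad∎$$
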